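# Tangent coordinates and a central limit theorem for Fréchet means on RCD spaces, with manifold stability in the noncollapsed case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a mean shape needs a mean that avoids singularities and tangent coordinates for the data. We obtain both on noncollapsed spaces with a synthetic lower Ricci bound, for distributions with finite second moment. There the volume density at an intrinsic mean is at least the density at almost every datum, so intrinsic means are manifold stable. On every finite-dimensional RCD space, collapsed or not, we construct canonical coordinates at a mean, possibly fewer than the dimension, in which almost every squared distance is differentiable. For unique means on compact spaces they give a central limit theorem under a second order condition on the Fréchet function. If moreover the space is noncollapsed and the distribution is not singular, the coordinates have full dimension and this condition is also necessary for a nondegenerate Gaussian limit. The results extend to Ziezold and Procrustean means, counting only data at distances where the loss has positive derivative.

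## 1 Three Types of Means, One Loss Function

Let $X,X_1,X_2,\dots$ be independent random elements with law $\nu$ in a proper metric space $(Q,d)$. We assume throughout that $E\,d(p,X)^2<\infty$ for $p\in Q$. A *loss* is a nondecreasing $C^1$ function $\psi$ on $[0,\infty)$ such that $\psi'(0)=0$ and $\psi'$ is $L$-Lipschitz. Put
$$
d_x=d(x,\cdot),\qquad f_x=\psi\circ d_x,\qquad F=E f_X,\qquad F_n=\frac1n\sum_{i=1}^n f_{X_i}.
$$
Minimizers of $F$ are *means*, local minimizers are *local means*, and minimizers of $F_n$ are *sample means*. A statement about arbitrary $\nu$ includes sample means.

On Kendall's shape spaces, the three types distinguished by Huckemann (2011) arise from the losses in Table 1.

| type | $\psi(r)$ | $\psi'(r)>0$ for |
|---|---|---|
| intrinsic | $r^2$ | $r>0$ |
| Ziezold | $2-2\cos\min(r,\pi)$ | $0<r<\pi$ |
| Procrustean | $\sin^2\min(r,\pi/2)$ | $0<r<\pi/2$ |

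*Table 1: The three losses in terms of the intrinsic distance.*

The data that exert a first order pull on a point $\mu$ form the set
$$
Q_\mu=\{x\in Q:\psi'(d(\mu,x))>0\}.
$$
For intrinsic means, $Q_\mu=Q\setminus\{\mu\}$.

## 2 Manifold Stability and Limit Theorems beyond Quotients

From now on $(Q,d,\mathfrak m)$ is an RCD$(K,N)$ space with $1\le N<\infty$, full support and more than one point. This is the synthetic version of a Riemannian space with Ricci curvature at least $K$ and dimension at most $N$ (Erbar et al. (2015)).

There is an integer $D\le N$, the *essential dimension*, such that at $\mathfrak m$-almost every point all tangent cones are $\mathbb R^D$ (Brué and Semola (2020)). Such points are *regular*, and they form the set $Q^*$.

The space is *noncollapsed* if $\mathfrak m$ is the Hausdorff measure $\mathcal H^N$. In that case $D=N$, and the *volume density*
$$
\theta(y)=\lim_{r\to0}\frac{\mathfrak m(B(y,r))}{\omega_Nr^N}\in(0,1]
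$$
is lower semicontinuous and equals $1$ exactly on $Q^*$ (De Philippis and Gigli (2018)). Here $\omega_N$ is the volume of the Euclidean unit ball. Regular points then have neighborhoods that are topological manifolds (Kapovitch and Mondino (2021)).

Noncollapsed limits of manifolds with a lower Ricci bound are examples. So are finite-dimensional Alexandrov spaces (Petrunin (2011); Zhang and Zhu (2010)), and hence all quotients of compact Riemannian manifolds by compact groups of isometries. For these quotients $Q^*$ is the usual manifold part.

**Definition** (after Huckemann (2011)). A type of mean is *manifold stable* on $Q$ if $\nu(Q^*)>0$ forces every mean of $\nu$ into $Q^*$.

Huckemann (2011) proved this property for intrinsic and Ziezold sample means on Kendall's spaces, in order to justify two-sample tests. Population means on quotients of smooth manifolds were treated by Huckemann (2012), and intrinsic means without his side condition by Tran Van et al. (2025). These proofs use the isotropy group of the mean. Once the mean is in the smooth part, limit theorems for manifolds apply under their own hypotheses (Bhattacharya and Patrangenaru (2005); Eltzner and Huckemann (2019); Hotz et al. (2024)).

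Without a group action less is available. On Alexandrov spaces the logarithms of the data lie in a linear part of the tangent cone at the mean, which leads to rates of convergence under additional assumptions (Yokota (2012); Le Gouic et al. (2023)). The limit theory of Mattingly et al. (2023) for stratified spaces assumes an upper curvature bound. Under a lower Ricci bound even a logarithm is missing, since angles between geodesics can fail to exist at regular points (Colding and Naber (2013)).

We prove manifold stability of intrinsic means on noncollapsed spaces in Section 4. In Section 5 we construct tangent coordinates at means on all RCD$(K,N)$ spaces. In Section 6 we deduce a limit theorem, for unique means on compact spaces under a second order condition, and tests that need none of these three assumptions.

**Example 2.1.** On a flat cone of total angle greater than $2\pi$, every rotationally symmetric distribution has the vertex as its intrinsic mean (cf. Huckemann et al. (2015)). So the curvature bound cannot be dropped.

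**Example 2.2** (cf. Huckemann (2011, Example 2.1)). On $Q=[0,\pi]$ let $\nu=\frac23\delta_0+\frac13\delta_{\pi/2}$. The Procrustean mean is the singular point $0$, although $\nu(Q^*)=1/3$. So regular data outside $Q_\mu$ do not help.

## 3 The Heat Flow at a Mean

Let $P_t=e^{t\Delta}$ be the heat semigroup, $p_t$ its kernel, and $h_t^y=p_t(y,\cdot)\,\mathfrak m$. The following facts hold for $0<t\le1$, with constants $C$ depending only on $K$ and $N$.

**(H1)** By the Wasserstein contraction estimates of Erbar et al. (2015),
$$
\operatorname{Lip}(P_tu)\le(1+Ct)\operatorname{Lip}(u),\qquad P_td_x^2(y)\le(1+Ct)\big(d(x,y)^2+2Nt\big).
$$

**(H2)** For $1$-Lipschitz $g$ and $\lambda>0$,
$$
\log P_te^{-\lambda g}\le-\lambda P_tg+(1+Ct)\lambda^2t .
$$
This is standard. For compactly supported $g$, the function $\Phi(s)=P_s\exp(-\lambda P_{t-s}g)$ satisfies
$$
\Phi'=\lambda^2P_s\big(|\nabla P_{t-s}g|^2e^{-\lambda P_{t-s}g}\big)\le(1+Ct)\lambda^2\Phi .
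$$
Integrate, and pass to general $g$ by truncation and Fatou's lemma.

**(H3)** With $v=\mathfrak m(B(y,\sqrt t))$ and $\rho=d(y,w)$, Jiang et al. (2016) give
$$
\frac{e^{-\rho^2/3t}}{Cv}\le p_t(y,w)\le\frac{Ce^{-\rho^2/5t}}{v},\qquad
|\nabla p_t(\cdot,w)|(y)\le\frac{Ce^{-\rho^2/5t}}{v\sqrt t}\quad\text{a.e.}
$$
For $t\le1/2$, volume doubling yields $|\nabla p_t(\cdot,w)|\le Ct^{-1/2}p_{2t}(z,w)$ on $B(z,3\sqrt t)$. Hence, for Lipschitz $u$,
$$
\operatorname{Lip}\big(P_tu|_{\bar B(z,\sqrt t)}\big)\le Ct^{-1/2}P_{2t}|u|(z). \tag{1}
$$

**(H4)** Heat kernels converge, along converging points, under pointed measured Gromov–Hausdorff convergence of RCD$(K,N)$ spaces (Ambrosio et al. (2018, Theorem 3.3)).

Fix a point $\mu$. For $t_j=2^{-j}$, $j\ge2$, define
$$
A^x_t(y)=\frac{P_td_x(y)-d_x(y)}{t},\qquad
\varepsilon_j(h)=t_j^{-1/2}\,P_{2t_j}\big|h-P_{t_j}h\big|(\mu).
$$
If $\rho=d(x,y)>0$, then $d_x-\rho\le(d_x^2-\rho^2)/2\rho$, so (H1) gives
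$$
A_t^x(y)\le C(\rho+\rho^{-1}). \tag{2}
$$

At a mean, this one-sided bound has a counterpart from below. The idea of playing Laplacian bounds against minimality is taken from Lytchak and Huckemann (2025), who use barriers on smooth manifolds.

**Lemma 3.1.** *Let $\mu$ be a local mean. For $\nu$-almost every $x\in Q_\mu$,*

(a) $\limsup_jA^x_{t_j}(\mu)>-\infty$,

(b) $\sum_j\varepsilon_j(d_x)<\infty$.

**Proof.** Here constants may also depend on $L$, $\nu$ and $\mu$. For all $x,y,w$, Taylor's formula gives
$$
\big|f_x(w)-f_x(y)-\psi'(d_x(y))\,\big(d_x(w)-d_x(y)\big)\big|\le\tfrac L2\,d(w,y)^2. \tag{3}
$$
Since $0\le\psi'(\rho)\le L\rho$, it follows from (2), (3) and (H1) that
$$
P_tf_x-f_x\le Ct(1+d_x^2)\quad\text{on }Q. \tag{4}
$$
Moreover $F(w)-F(\mu)\ge-Cd(w,\mu)^2$ for all $w$. Near $\mu$ this holds by minimality, and elsewhere by (3). Together with (4) and (H1) we get
$$
|P_tF(\mu)-F(\mu)|\le Ct. \tag{5}
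$$

By (4) and (5), the random variables
$$
C\big(1+d_X(\mu)^2\big)-t_j^{-1}\big(P_{t_j}f_X(\mu)-f_X(\mu)\big)
$$
are nonnegative with bounded expectations. By Fatou's lemma their lower limit is almost surely finite. By (3),
$$
t^{-1}\big(P_tf_x(\mu)-f_x(\mu)\big)=\psi'(d_x(\mu))A_t^x(\mu)+O(1).
$$
This proves (a).

Next, (4) implies $|f_x-P_tf_x|\le f_x-P_tf_x+2Ct(1+d_x^2)$. Therefore, by (5),
$$
E\,P_{2t}|f_X-P_tf_X|(\mu)\le P_{2t}F(\mu)-P_{3t}F(\mu)+Ct\le C't .
$$
So $E\sum_j\varepsilon_j(f_X)<\infty$. By (3), the function $f_x$ differs from $\psi'(d_x(\mu))\,d_x$ by a constant plus a function $e$ with $|e|\le\frac L2d_\mu^2$. By (H1), $\varepsilon_j(e)\le C\sqrt{t_j}$. This proves (b). $\square$

## 4 Manifold Stability on Noncollapsed Spaces

**Theorem 4.1.** *Let $Q$ be noncollapsed and let $\mu$ be a local mean for any loss. Then*
$$
\theta(\mu)\ge\theta(x)\qquad\text{for }\nu\text{-almost every }x\in Q_\mu .
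$$
*In particular $\mu\in Q^*$ whenever $\nu(Q^*\cap Q_\mu)>0$, and intrinsic means are manifold stable.*

**Proof.** We estimate the relative entropy $H(h_t^y\,|\,h_t^z)$ of two heat kernels from both sides. The densities at $y$ and $z$ appear in the constant term.

*Step 1: short times.* Every tangent cone at $y$ is a metric cone whose balls about the vertex have $\mathcal H^N$-measure $\theta(y)\omega_Nr^N$ (De Philippis and Gigli (2018)). Its heat kernel from the vertex is the radial function $\theta(y)^{-1}(4\pi t)^{-N/2}e^{-r^2/4t}$. By (H4), with (H3) controlling the tails, as $t\to0$,
$$
(4\pi t)^{N/2}p_t(y,y)\to\frac1{\theta(y)},\qquad
\int\log p_t(y,\cdot)\,dh_t^y=-\log\theta(y)-\frac N2\log(4\pi t)-\frac N2+o(1). \tag{6}
$$
The Li–Yau Harnack inequality (Jiang (2015, Theorems 1.2 and 1.3)) gives, for $0<s<t\le1$,
$$
p_t(z,w)\ge p_s(z,z)\Big(\frac st\Big)^{N/2}\exp\Big(-(1+Ct)\frac{d(z,w)^2}{4(t-s)}-Ct\Big).
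$$
Letting $s\to0$, we obtain
$$
\log p_t(z,w)\ge-\log\theta(z)-\frac N2\log(4\pi t)-(1+Ct)\frac{d(z,w)^2}{4t}-Ct. \tag{7}
$$

*Step 2: one step towards $x$.* Let $y$ lie on a shortest geodesic from $z$ to $x$, and put $\delta=d(z,y)>0$. Integrate (7) against $h^y_t$ and subtract the result from (6). With (H1) this gives
$$
H(h_t^y\,|\,h_t^z)\le\log\theta(z)-\log\theta(y)+\frac{\delta^2}{4t}+C\delta^2+o(1). \tag{8}
$$
For a lower bound we combine the variational inequality for relative entropy with (H2), as in Bobkov and Götze (1999):
$$
\begin{aligned}
H(h_t^y\,|\,h_t^z)&\ge-\lambda P_td_x(y)-\log P_te^{-\lambda d_x}(z)\\
&\ge\lambda\big(P_td_x(z)-P_td_x(y)\big)-(1+Ct)\lambda^2t .
\end{aligned}
$$
Here $P_td_x(z)-P_td_x(y)=\delta+t\big(A_t^x(z)-A_t^x(y)\big)$. The choice $\lambda=\delta/2t$ yields
$$
H(h_t^y\,|\,h_t^z)\ge\frac{\delta^2}{4t}+\frac\delta2\big(A_t^x(z)-A_t^x(y)\big)-C\delta^2 .
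$$
The divergent term is the same as in (8). Hence
$$
\log\theta(y)-\log\theta(z)\le\frac\delta2\big(A_t^x(y)-A_t^x(z)\big)+C\delta^2+o(1), \tag{9}
$$
where $C=C(K,N)$ and $o(1)$ refers to $t\to0$ with $y,z$ fixed.

*Step 3: summation.* Let $x\in Q_\mu$ satisfy Lemma 3.1(a), say $A^x_t(\mu)\ge-M$ along a sequence $t\to0$. Let $\gamma$ be a unit speed shortest geodesic from $\mu$ to $x$, and let $0<s<d(\mu,x)$. Divide $\gamma|_{[0,s]}$ into finitely many steps of equal length $\delta$ and add the inequalities (9). Both sides telescope:
$$
\log\theta(\gamma(s))-\log\theta(\mu)\le\frac\delta2\big(A_t^x(\gamma(s))-A_t^x(\mu)\big)+Cs\delta+o(1).
$$
By (2), $A^x_t(\gamma(s))$ is bounded above independently of $t$ and $\delta$. Let $t\to0$ along the chosen sequence, and then let $\delta\to0$. We find $\theta(\gamma(s))\le\theta(\mu)$. As $s\to d(\mu,x)$, lower semicontinuity gives $\theta(x)\le\theta(\mu)$.

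The remaining assertions follow from $Q^*=\{\theta=1\}$. For an intrinsic mean, the only point outside $Q_\mu$ is $\mu$ itself. $\square$

**Remark 4.2.** On Kendall's spaces the theorem covers all three types of means. For Procrustean means, a regular datum fails to count only at distance $\pi/2$ from the mean. This is exactly the exception found for samples by Huckemann (2011, Theorem 3.1).

**Remark 4.3.** Every interior point of a shortest geodesic is an intrinsic mean of a distribution charging both endpoints. Thus the two-point case of the theorem contains the convexity of $Q^*$ in noncollapsed spaces. Compare Petrunin (1998) for Alexandrov spaces, and Colding and Naber (2012) and Deng (2020) for weak and almost everywhere convexity.

## 5 Tangent Coordinates at a Mean

At a regular point, the Euclidean approximations at successive scales may keep rotating. We show that at a mean the directions of the data settle down.

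**Theorem 5.1.** *For every point $\mu$ of an* RCD$(K,N)$ *space there are an integer $0\le k\le D$ and a Lipschitz map $\phi:Q\to\mathbb R^k$ with $\phi(\mu)=0$, chosen independently of $\nu$ and $\psi$, with the following properties.*

(i) *Every sequence $r_i\to0$ has a subsequence along which $(Q,d/r_i,\mu)$ converges to a product $\mathbb R^k\times Y'$ and $\phi/r_i$ converges to the projection onto $\mathbb R^k$. If $k=D$, then $Y'$ is a point and, as $y,y'\to\mu$,*
$$
d(y,y')=|\phi(y)-\phi(y')|+o\big(d(y,\mu)+d(y',\mu)\big).
$$

(ii) *If $\mu$ is a local mean, there is a measurable $V:Q\to\mathbb R^k$ such that, for $\nu$-almost every $x$,*
$$
f_x(y)=f_x(\mu)+\langle V(x),\phi(y)\rangle+o(d(y,\mu)),\qquad|V(x)|=\psi'(d(\mu,x)). \tag{10}
$$
*Moreover $E\,V(X)=0$.*

(iii) *If in addition $Q$ is noncollapsed and $\nu|_{Q_\mu}$ is not singular with respect to $\mathfrak m$, then $k=N$ and the covariance matrix $\Gamma$ of $V(X)$ is invertible.*

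On a Riemannian manifold, $\phi$ agrees to first order with normal coordinates, and $V=-2\exp_\mu^{-1}$ for intrinsic means.

**Proof.** Call $x\ne\mu$ *admissible* if $\sum_j\varepsilon_j(d_x)<\infty$. Let $\mathcal A$ be the linear span of the constants and the functions $d_x$ with $x$ admissible. Every $h\in\mathcal A$ is Lipschitz and satisfies $\sum_j\varepsilon_j(h)<\infty$. Denote the slope of a function at $\mu$ by
$$
\|h\|=\limsup_{y\to\mu}\frac{|h(y)-h(\mu)|}{d(y,\mu)} .
$$

Every subsequence of the spaces $(Q,d/\sqrt{t_j},\mu)$, with normalized measures, has a further subsequence converging to an RCD$(0,N)$ space $(Y,o)$. We may also arrange, for finitely many $h$ at once, that $(h-h(\mu))/\sqrt{t_j}$ converges locally uniformly to a function $g$. We call $g$ a *blow-up* of $h$. By (H3) and (H4), $(P_{st_j}h-h(\mu))/\sqrt{t_j}$ then converges locally uniformly to $P_sg$ for each $s>0$. Other radii differ from the $\sqrt{t_j}$ by bounded factors, which only rescale the limits.

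*Step 1: blow-ups are linear.* By the splitting theorem (Gigli (2013)), $Y=\mathbb R^e\times Y_0$, where $Y_0$ contains no line. The essential dimension is lower semicontinuous (Kitabeppu (2019)). So $e\le D$, and $Y_0$ is a point if $e=D$.

Let $g$ be a blow-up of $d_x$ with $x$ admissible. Since $\varepsilon_j(d_x)\to0$, we have $P_{2s}|g-P_sg|(o)=0$ for all $s\in2^{\mathbb Z}$. Thus $P_sg=g$ for these $s$, and letting $s\to0$ shows that $g$ is harmonic.

The function $g$ is $1$-Lipschitz. From every point of $Y$ there issues a ray, a limit of geodesics to $x$, along which $g$ decreases at unit speed. Hence $|\nabla g|=1$ almost everywhere (Cheeger (1999)).

On an RCD$(0,N)$ space, a harmonic function with $|\nabla g|=1$ is the real coordinate of an isometric splitting (Gigli (2013); Antonelli et al. (2019, Lemma 1.21)). So $g$ is the Busemann function of a line through $o$. This line lies in the factor $\mathbb R^e$, and therefore $g$ is a linear function of that factor. By linearity, every blow-up $g$ of every $h\in\mathcal A$ is a linear function of $\mathbb R^e$ and satisfies $P_1g=g$.

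*Step 2: every blow-up of $h\in\mathcal A$ has norm $\|h\|$.* Let $g$ be a blow-up of norm $a$. Clearly $a\le\|h\|$. For the converse, fix $j$. For $l>j$ write
$$
h=P_{t_j}h+\sum_{i=j+1}^lP_{t_i}(h-P_{t_i}h)+(h-P_{t_l}h),
$$
and compare the values at $\mu$ and at a point $y$ with $t_{l+1}<d(y,\mu)^2\le t_l$. By (1), the $i$-th summand changes by at most $C\varepsilon_i(h)\,d(y,\mu)$. The last term is $o(\sqrt{t_l})$ uniformly on $\bar B(\mu,\sqrt{t_l})$, because all blow-ups are fixed by $P_1$. Letting $y\to\mu$ gives
$$
\|h\|\le\|P_{t_j}h\|+C\sum_{i>j}\varepsilon_i(h). \tag{11}
$$

Now let $j$ run through the subsequence that produces $g$, and set
$$
u_j=\inf\big\{h(w)+a\,d_w:\ w\in B(\mu,R_j\sqrt{t_j})\big\}.
$$
These functions are $a$-Lipschitz. Since $g$ is $a$-Lipschitz, we have $h-u_j=o(\sqrt{t_j})$ uniformly on $B(\mu,R_j\sqrt{t_j})$, provided $R_j\to\infty$ slowly enough. The functions $h-u_j$ are uniformly Lipschitz, so the second moment bound in (H1) gives $P_{2t_j}|h-u_j|(\mu)=o(\sqrt{t_j})$. By (H1) and (1),
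$$
\|P_{t_j}h\|\le\|P_{t_j}u_j\|+\|P_{t_j}(h-u_j)\|\le a+o(1).
$$
With (11) we conclude that $\|h\|\le a$.

*Step 3: proof of (i).* By Steps 1 and 2, a common blow-up maps any finite-dimensional subspace of $\mathcal A$ linearly into the dual of some $\mathbb R^e$ with $e\le D$, preserving the seminorm. Hence $\mathcal A/\{\|h\|=0\}$ is a Euclidean space of some dimension $k\le D$. Let $\phi_1,\dots,\phi_k\in\mathcal A$ vanish at $\mu$ and represent an orthonormal basis.

Every blow-up of $\phi$ consists of $k$ orthonormal linear functions, which proves (i). Furthermore, each $h\in\mathcal A$ has a vector $\nabla h\in\mathbb R^k$ with
$$
h(y)=h(\mu)+\langle\nabla h,\phi(y)\rangle+o(d(y,\mu)),\qquad|\nabla h|=\|h\|. \tag{12}
$$

*Step 4: proof of (ii).* By Lemma 3.1(b), almost every $x\in Q_\mu$ is admissible. Put $V(x)=\psi'(d(\mu,x))\nabla d_x$ for these $x$, and $V=0$ elsewhere. Then (10) follows from (3), (12) and $\|d_x\|=1$.

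Given a unit vector $u$, part (i) provides $y_i\to\mu$ with $\phi(y_i)/d(y_i,\mu)\to u$. For almost every $x$,
$$
\langle V(x),u\rangle=\lim_i\frac{f_x(y_i)-f_x(\mu)}{d(y_i,\mu)} .
$$
This shows measurability. By (3) the quotients are eventually dominated by $L(d(x,\mu)+1)$. Minimality therefore gives $\langle EV(X),u\rangle\ge0$ for all $u$, whence $EV(X)=0$.

*Step 5: proof of (iii).* Let $W\subset\mathbb R^k$ be the range of $\Gamma$, so that $V(X)\in W$ almost surely. By the hypothesis and Egorov's theorem, there is a compact set $A\subset Q_\mu$ of admissible points such that $\mathfrak m(A)>0$, $\nabla d_x\in W$ for $x\in A$, and (12) holds for $d_x$ uniformly in $x\in A$.

Let $A_r$ be the set of points at fraction $r$ of the way along shortest geodesics from $\mu$ to $A$. The measure contraction inequality (Sturm (2006)) gives $\mathfrak m(A_r)\ge cr^N$ with $c>0$. If $y\in A_r$ lies on a geodesic to $x\in A$, then, uniformly,
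$$
d(y,\mu)=d_x(\mu)-d_x(y)=-\langle\nabla d_x,\phi(y)\rangle+o(r).
$$
Pass to a limit as in (i), with base point $(0,o')$. Each limit $(u,y')$ of points of $A_r$ satisfies
$$
\big(|u|^2+d(y',o')^2\big)^{1/2}=-\langle v,u\rangle
$$
for a unit vector $v\in W$. This forces $y'=o'$ and $u\in W$.

So for each $s\in(0,1)$ and all small $r$ in the subsequence, $A_r$ is covered by $Cs^{-\dim W}$ balls of radius $sr$. By Bishop's inequality each has measure at most $C(sr)^N$. Thus $c\le Cs^{N-\dim W}$ for all $s$, with $C$ independent of $s$, and $\dim W=k=N$. $\square$

## 6 The Central Limit Theorem and Tests for Two Groups

Say that $F$ satisfies **condition (E)** at $\mu$ if there is a positive definite form $q(u)=\frac12\langle Bu,u\rangle$ on $\mathbb R^k$ with these two properties.

- **(E1)** For some $c>0$, as $y\to\mu$,
$$
F(y)-F(\mu)\ge c\,d(y,\mu)^2\quad\text{and}\quad F(y)-F(\mu)\ge q(\phi(y))-o(d(y,\mu)^2).
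$$
- **(E2)** For each $u\in\mathbb R^k$ there are points $y_r$ such that, as $r\to0$,
$$
d(y_r,\mu)=O(r),\qquad\phi(y_r)/r\to u,\qquad\big(F(y_r)-F(\mu)\big)/r^2\to q(u).
$$

For $k=D$ this says that $F$ has a positive definite second epi-derivative, in the sense of Rockafellar and Wets (1998). It then holds in particular if $F=F(\mu)+q(\phi)+o(d_\mu^2)$.

**Theorem 6.1.** *Let $Q$ be a compact* RCD$(K,N)$ *space, let $\mu$ be the unique mean, and let $\mu_n$ be measurable sample means.*

(i) *If* (E) *holds, then $d(\mu_n,\mu)=O_P(n^{-1/2})$ and*
$$
\sqrt n\,\phi(\mu_n)\xrightarrow{d}\mathcal N(0,B^{-1}\Gamma B^{-1}).
$$

(ii) *Suppose that $\Gamma$ has rank $D$, as it does if $Q$ is noncollapsed and $\nu|_{Q_\mu}$ is not singular. If $\sqrt n\,\phi(\mu_n)\xrightarrow{d}\mathcal N(0,S)$ with $S$ invertible, then* (E) *holds.*

**Proof.** The functions $f_x$ are uniformly Lipschitz, so $F_n\to F$ uniformly and $\mu_n\to\mu$ almost surely. Write
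$$
\mathbb G_ng=n^{-1/2}\sum_{i\le n}\big(g(X_i)-Eg(X)\big),\qquad Z_n=\mathbb G_nV,\qquad U_n=\sqrt n\,\phi(\mu_n),
$$
and let $R_y(x)=f_x(y)-f_x(\mu)-\langle V(x),\phi(y)\rangle$.

By (10) and dominated convergence, $\sup_{d(y,\mu)\le r}\|R_y\|_{L^2(\nu)}=o(r)$. The maps $y\mapsto R_y(x)$ are uniformly Lipschitz, so $\mathbb G_nR_y$ has sub-Gaussian increments with respect to a multiple of $d$, by Hoeffding's inequality. By Bishop–Gromov, $\bar B(\mu,r)$ has an $\eta r$-net with at most $(C/\eta)^N$ points. Summing over the net and chaining below it gives
$$
E\sup_{d(y,\mu)\le r}|\mathbb G_nR_y|\le(C/\eta)^No(r)+Cr\int_0^\eta\sqrt{\log(C/s)}\,ds .
$$
Since $\eta\in(0,1)$ is arbitrary, the left side is $o(r)$, uniformly in $n$. Consequently,
$$
n\big(F_n(y)-F_n(\mu)\big)=n\big(F(y)-F(\mu)\big)+\langle Z_n,\sqrt n\,\phi(y)\rangle+o_P(1), \tag{13}
$$
uniformly for $d(y,\mu)\le R/\sqrt n$, for each fixed $R$.

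(i) The same estimate gives $E\sup_{d(y,\mu)\le r}|\mathbb G_n(f_\cdot(y)-f_\cdot(\mu))|\le Cr$. With consistency and the quadratic growth in (E1), the rate theorem of van der Vaart and Wellner (1996, Theorem 3.2.5) yields $d(\mu_n,\mu)=O_P(n^{-1/2})$.

Compare $\mu_n$ with the points of (E2) at $r=n^{-1/2}$. By (13) and (E1), for each $u$,
$$
q(U_n)+\langle Z_n,U_n\rangle\le q(u)+\langle Z_n,u\rangle+o_P(1).
$$
In every subsequential limit $(U,Z)$ of $(U_n,Z_n)$, the vector $U$ therefore minimizes $q+\langle Z,\cdot\rangle$ almost surely. So $U=-B^{-1}Z$, where $Z\sim\mathcal N(0,\Gamma)$.

(ii) Now $k=D$. By Theorem 5.1(i), $|\phi|\ge d_\mu/2$ on a closed ball $\bar B$ about $\mu$, so $\sqrt n\,d(\mu_n,\mu)$ is tight. Define
$$
G_n(u)=\inf\big\{n(F(y)-F(\mu)):\ y\in\bar B,\ \sqrt n\,\phi(y)=u\big\}\in[0,\infty].
$$
Every subsequence has a further subsequence along which $(U_n,Z_n)\to(U,Z)$ in law and $G_n$ epi-converges to a lower semicontinuous $G\ge0$ with $G(0)=0$. Epi-convergence means that $\liminf G_n(u_n)\ge G(u)$ whenever $u_n\to u$, and that $G_n(u_n)\to G(u)$ for some such sequence.

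If $G(u)<\infty$, then (13) gives
$$
G_n(U_n)+\langle Z_n,U_n\rangle\le G(u)+\langle Z_n,u\rangle+o_P(1).
$$
Pass to the limit by Skorokhod's representation, for countably many $u$ with $(u,G(u))$ dense in the graph of $G$. It follows that $U$ minimizes $G+\langle Z,\cdot\rangle$ almost surely.

Thus the Legendre transform $G^*$ is finite at $-Z$, and $U\in\partial G^*(-Z)$. As $Z$ has a positive density, the convex function $G^*$ is finite everywhere and $U=\nabla G^*(-Z)$ almost surely.

Up to null sets, only one gradient of a convex function maps $\mathcal N(0,\Gamma)$ to $\mathcal N(0,S)$ (McCann (1995)). It is the linear map $B^{-1}$, where $B$ is the positive definite solution of $B^{-1}\Gamma B^{-1}=S$. Let $q$ be the corresponding form. Since $G^*(0)=0$, we get $G^*=q^*$, and hence $G\ge G^{**}=q$. Also, almost surely,
$$
G(U)=-\langle Z,U\rangle-G^*(-Z)=q(U).
$$
So $G=q$ on a dense set, and by lower semicontinuity everywhere.

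The limit $q$ does not depend on the subsequence, so $G_n$ epi-converges to $q$. Taking $n=\lfloor d(y,\mu)^{-2}\rfloor$, for which $\sqrt n\,|\phi(y)|\to1$ as $y\to\mu$, gives (E1). Taking $n=\lfloor r^{-2}\rfloor$ gives (E2). $\square$

Because $\phi$ does not depend on the distribution, two populations with the same mean share their coordinates. Suppose that both satisfy the hypotheses of Theorem 6.1(i), with limiting covariances $S$ and $S'$. For independent samples of sizes $n,m\to\infty$ with $n/(n+m)\to b$,
$$
\sqrt{\frac{nm}{n+m}}\,\big(\phi(\mu_n)-\phi(\mu'_m)\big)\xrightarrow{d}\mathcal N\big(0,(1-b)S+bS'\big).
$$
This is the limit behind the usual two-sample test. If $k=D$, the same multiple of $d(\mu_n,\mu'_m)$ converges in law to the norm of this Gaussian vector.

Theorem 5.1 also gives tests that need neither compactness, uniqueness nor (E). Define an empirical likelihood statistic from distances alone:
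$$
\ell_n(p)=-2\log\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_if_{X_i}\text{ has slope zero at }p\Big\},
$$
with $\ell_n(p)=\infty$ if there are no such weights.

**Corollary 6.2.** *Let $\mu$ be a local mean on an* RCD$(K,N)$ *space, with $\nu(Q_\mu)>0$.*

(a) *$\ell_n(\mu)\xrightarrow{d}\chi^2_r$, where $r=\operatorname{rank}\Gamma\le D$. If $Q$ is noncollapsed and $\nu|_{Q_\mu}$ is not singular, then $r=N$.*

(b) *Suppose that an independent sample, with statistic $\ell'_m$, comes from a second such distribution with the same local mean. The test that rejects when $\inf_p(\ell_n(p)+\ell_m'(p))$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{2D}$ has asymptotic level at most $\alpha$.*

(c) *The mean is not sticky: the probability that $\mu$ is a sample mean tends to zero.*

**Proof.** Almost surely, the slope of $\sum_iw_if_{X_i}$ at $\mu$ is $|\sum_iw_iV(X_i)|$ for all weights, by Theorem 5.1. So $\ell_n(\mu)$ is the ordinary empirical likelihood statistic for the mean zero of the vectors $V(X_i)$. Their covariance is finite and nonzero by (10). Now (a) is Theorem 1 of Owen (1990).

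For (b), bound the infimum by the value at $\mu$. For (c), if $\mu$ minimizes $F_n$, then $\sum_iV(X_i)=0$ by the argument of Step 4. By the classical central limit theorem, the probability of this event tends to zero. $\square$

## 7 Discussion

On a quotient, manifold stability is proved by moving a datum with a symmetry of the mean. Theorem 4.1 shows that no symmetry is needed: on noncollapsed spaces a lower Ricci bound suffices. For a nonsingular distribution with a unique intrinsic mean on a compact space of this kind, Theorems 5.1 and 6.1 also identify the conditions of the central limit theorem. The chart, the differentiability of the losses and the invertibility of $\Gamma$ are automatic. Only (E) remains, and it is necessary and sufficient for a nondegenerate centered Gaussian limit at rate $\sqrt n$.

Several ingredients have earlier sources. Smoothing distance functions by the heat flow along a geodesic is due to Colding and Naber (2012). Erbar and Sturm (2021) detect cone points through the transport distance between heat kernels, which is close in spirit to (9). The dyadic summation in (11) resembles the telescoping arguments for splitting maps of Cheeger and Naber (2015). Given Theorem 5.1, part (i) of Theorem 6.1 follows the standard route of M-estimation.

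The results have three limits. On collapsed spaces we prove neither manifold stability nor $k=D$, and when $k<D$ the limit theorem describes only $k$ coordinates of the sample mean. Condition (E) can fail already on spheres, as the smeary means of Eltzner and Huckemann (2019) show. Finally, Corollary 6.2(b) controls only the level of a possibly conservative test, and we make no claim about its power.
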